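# The Value of a Two-Valued Issue in Strategic Argumentation is a Number and a Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one part of a dispute can replace another without changing which party has a winning strategy. We work with theories of defeasible rules, and call a part an *issue* if it affects the rest through a single atom that is always decided one way or the other. We give every issue a value consisting of a dyadic rational and one bit. Two issues have the same value exactly when they are interchangeable in all *gapless* games, those in which one party's goal holds at every position. We then consider tree-shaped theories with boundedly many children and private rules per atom. The winner is computable in polynomial time if all atoms below the claim are always decided and the opponent need only refute the claim. Dropping either of these two conditions makes the problem PSPACE-complete.

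## 1 Introduction and Motivation

A legal dispute is usually divided into issues, each with its own evidence. The division is sound for computing a verdict, since only the finding on each issue is passed on. It is less clear that it is sound for choosing a strategy. Suppose that an injured courier sues a firm. He counts as an employee if two of three tests are met: the firm set his hours, it supplied his van, and it was his only client. At the outset only the second is presumed.

> $o_1$: "You were my only client. I was an employee, and you owe me sick pay."
>
> $p_1$: "The van was your own. You were a contractor."
>
> $o_2$: "Then I sue for negligence instead, as only a contractor may."
>
> $p_2$: "We set your hours. You were an employee after all."
>
> $o_3$: "These invoices show that I had a second client."

The firm could have secured either finding, had it known which one it would need. It loses because it has to commit too early. Knowing who controls an issue therefore does not tell us what the issue is worth.

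We study this in the dialogue games of Governatori, Olivieri, Scannapieco, Rotolo and Cristani (2014). A proponent $\mathsf{Pr}$ (she) and an opponent $\mathsf{Op}$ (he) disclose private rules of a defeasible theory, and each move must turn the verdict. Those authors proved that deciding whether a move exists is NP-complete. They considered two burdens for the opponent: proving the opposite of the claim, or merely refuting it. Our question is: **how much must we remember about an issue in order to know who wins every game that contains it?**

An issue with $n$ private rules can compute any Boolean function of them. Yet in gapless games its strategic content is a dyadic rational of $O(n)$ bits and one further bit (Theorem 10). The employment issue above is worth $1/2$ to the firm.

This gives a polynomial algorithm for trees of issues. Two reductions show that the algorithm depends on excluding the undecided status typical of sceptical reasoning. On the very same class of theories, the winner is computable in polynomial time under one burden and is PSPACE-complete to determine under the other (Theorem 15).

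Section 2 works through the example and Section 3 reviews earlier work. Sections 4 and 5 fix the formal setting. Section 6 develops the values and the algorithm, and Section 7 contains the reductions.

## 2 A Gentle Introduction to the Problem

Here are two issues about an atom $q$. In both, a common rule with empty antecedent is a presumption, weaker than every rule that contradicts it. The first issue, $I_1$, is
$$R_{\mathsf{Com}}=\{\Rightarrow\neg q\},\qquad R_{\mathsf{Pr}}=\{\Rightarrow q\},\qquad R_{\mathsf{Op}}=\emptyset .$$
The second, $I_2$, is the employment issue:
$$\begin{aligned}
R_{\mathsf{Com}}&=\{\Rightarrow\neg u,\ \ \Rightarrow v,\ \ \Rightarrow\neg y,\ \ \Rightarrow\neg q,\ \ u,v\Rightarrow q,\ \ u,y\Rightarrow q,\ \ v,y\Rightarrow q\},\\
R_{\mathsf{Pr}}&=\{\Rightarrow u,\ \ \Rightarrow\neg v\},\\
R_{\mathsf{Op}}&=\{r_1:\ \Rightarrow y,\ \ r_2:\ \Rightarrow\neg y\},\qquad r_2>r_1 .
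\end{aligned}$$
In both, $q$ starts out false and $\mathsf{Pr}$ can enforce either finding.

Now add an atom $z$ that is false until $\mathsf{Op}$ discloses a rule for it, and let $\mathsf{Pr}$'s claim hold exactly when $q$ and $z$ agree. With $I_1$ she waits, answers $z$ with $q$, and wins. With $I_2$, $\mathsf{Op}$ plays $r_1$, then $z$, then $r_2$. Her first two replies are forced and she has no third.

Our values explain the difference. $I_1$ is worth $1$, $I_2$ is worth $1/2$, and the issue $z$ is worth $-1$, each with bit $0$. Testing two issues for agreement adds their numbers, adds their bits modulo 2, and then inverts the bit. $\mathsf{Pr}$ wins when the resulting number is positive, or when it is zero and the bit is $1$.

## 3 Related Work

The complexity of winning was studied by Maher (2014; 2016; 2020), who was interested in a player that has learnt the other's private knowledge. He showed that deciding whether a winning strategy exists is PSPACE-complete. Governatori, Maher and Olivieri (2021) survey the area. Our lower bounds strengthen this result to trees of bounded width, where finding a single move is easy. We know of no earlier characterisation of interchangeability for these games, nor of a classification on trees.

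Maher (2020, Theorem 5) also showed that every non-minimal move is dominated by a minimal one. Our Lemma 5 is a counterpart of this principle for values.

Replacement of parts has been studied for static argumentation, through strong equivalence (Oikarinen and Woltran 2011) and input/output behaviour (Baroni et al. 2014). These notions preserve extensions and involve no players. Tree-like structure makes many static problems tractable (Dunne 2007), although it need not help with alternation (Atserias and Oliva 2014).

Our tools come from combinatorial game theory. Conway and Guy showed that every position of the game Col is a number or a number plus star (Conway 1976). Once Lemma 5 is available, the induction in Theorem 6 is theirs. The proof of Theorem 9 composes strategies in the manner of Joyal (1977). Johnson (2011) and Selinger (2022) develop compositional theories for other games with Boolean or partially ordered outcomes, in which a move need not change the outcome. Fenner et al. (2015) show that games with numerical values can still be PSPACE-complete. A contrast between two and three outcomes is also familiar from the Boolean hierarchy of partitions (Kosub and Wagner 2000).

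## 4 Logic and Game Values

### 4.1 Argumentation Logic

We use the Defeasible Logic of Antoniou et al. (2001), restricted to defeasible rules. An undisputed fact $a$ is represented by an unopposed rule $\Rightarrow a$.

A *theory* is a finite set $R$ of rules $a_1,\dots,a_j\Rightarrow q$ over literals, with an acyclic superiority relation $>$. We write $R[q]$ for the rules with head $q$, and ${\sim}q$ for the complement of $q$. A rule is *applicable* once $+\partial a$ has been derived for all its antecedents $a$. It is *discarded* once $-\partial a$ has been derived for one of them. The inference rules are as follows.

- Derive $+\partial q$ if some rule in $R[q]$ is applicable, and every $s\in R[{\sim}q]$ is discarded or inferior to an applicable rule in $R[q]$.
- Derive $-\partial q$ if all rules in $R[q]$ are discarded, or if some $s\in R[{\sim}q]$ is applicable and every $t\in R[q]$ with $t>s$ is discarded.

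Conclusions are computable in linear time (Maher 2001), and $+\partial q$ excludes both $-\partial q$ and $+\partial{\sim}q$. An atom $q$ has *status*

- $1$ if $+\partial q$ and $-\partial\neg q$;
- $0$ if $+\partial\neg q$ and $-\partial q$;
- $\#$ (undecided) if $-\partial q$ and $-\partial\neg q$.

The *dependency graph* has an edge from atom $p$ to atom $q$ when $p$ or $\neg p$ is an antecedent of a rule for $q$ or $\neg q$. If this graph is acyclic, every atom has a status.

### 4.2 Conway Games

A finite game $G=\{G^L\mid G^R\}$ is given by the options of two players, Left and Right. A player who cannot move loses. In $G+H$ one moves in either component, and $-G$ exchanges the players. We use the following standard facts (Conway 1976; Siegel 2013, Chapter II).

**(C1)** Up to equality, games form a partially ordered abelian group. We have $G\ge0$ iff Left wins when Right starts, and $G\le 0$ iff Right wins when Left starts. Options may be replaced by equal games. A Left option that is $\le$ another may be deleted, as may a Right option that is $\ge$ another.

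**(C2)** The dyadic rationals, called *numbers*, form an ordered subgroup. The game $*=\{0\mid0\}$ satisfies $*+*=0$. For numbers $x,y$ and bits $b,c$, we have $x+b*\ge y+c*$ iff $x>y$ or $(x,b)=(y,c)$. Moreover $\{x\mid x\}=x+*$ and $\{x+*\mid x+*\}=x$.

**(C3)** Numbers correspond bijectively to finite sign sequences, ordered lexicographically with $-<\text{end}<+$. If $x_j$ is the number of $\sigma_1\dots\sigma_j$, then
$$x_j=\{x_{i-1}: i\le j,\ \sigma_i=+\ \mid\ x_{i-1}: i\le j,\ \sigma_i=-\}.$$
The *length* of a number is that of its sequence. Between two distinct numbers of length less than $h$, and above and below any such number, lies one of length at most $h$.

**(C4)** Suppose some number $z$ satisfies $z\not\le G^L$ and $z\not\ge G^R$ for all options of $G$. Then $G$ equals the unique shortest such number.

## 5 Dialogue Games

A *split theory* is a theory whose rules are partitioned into common rules $R_{\mathsf{Com}}$ and private rules $R_{\mathsf{Pr}}$ and $R_{\mathsf{Op}}$. A *position* is a set $S$ of private rules. Conclusions at $S$ are drawn from $R_{\mathsf{Com}}\cup S$.

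Fix a *critical atom* $l$. The goal of $\mathsf{Pr}$ is $+\partial l$. The goal of $\mathsf{Op}$ is $+\partial\neg l$ under the *symmetric burden*, and $-\partial l$ under the *refutation burden*. Play starts at $\emptyset$. $\mathsf{Op}$ moves first if $\mathsf{Pr}$'s goal holds there, and $\mathsf{Pr}$ moves first otherwise. The players alternate, each adding a set of their own private rules so that their goal holds. A player who cannot do so loses.

The game is *gapless* if one of the two goals holds at every position. Under the refutation burden, every theory with an acyclic dependency graph gives a gapless game.

**Definition 1 (Issues and settings).** An atom is *bivalent* if it has status $0$ or $1$ at every position. An *issue* about $q$ is a split theory in which $q$ is bivalent.

A *setting* for $q$ is a split theory with a critical atom and a burden, and with no rule for $q$ or $\neg q$. We place an issue in a setting by renaming the issue's other atoms apart and taking the union. The setting is *gapless* if one of the goals holds at each of its positions, for either status $0,1$ of $q$.

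By the inference rules, a setting does not influence the issue placed in it, and it depends on the issue only through the status of $q$. It may use $q$ any number of times, and neither part need be acyclic.

In an acyclic theory, an atom is bivalent whenever the rules for and against it are totally ordered by $>$ and include a common rule with empty antecedent.

**Definition 2 (Trees).** A split theory is a *tree of width $k$* if:

- its dependency graph is a tree directed towards the critical atom;
- each atom has at most $k$ children;
- for each atom $q$, at most $k$ private rules have head $q$ or $\neg q$.

It is convenient to describe trees by formulas. A *switch* is a bit, initially $0$ (off), that its owner may irrevocably set to $1$ (on). A *formula* is a tree built from distinct switches and from gates that compute arbitrary functions $\{0,1,\#\}^j\to\{0,1,\#\}$, where $j\ge 0$.

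**Lemma 3.** *Fix $k\ge1$. A formula of fan-in at most $k$ can be translated in polynomial time into a tree of width $k$, with one atom per node and one private rule per switch. At every position, the status of each atom is the output of its node.*

*Proof.* A switch $a$ becomes a common rule $\Rightarrow\neg a$ and a superior private rule $\Rightarrow a$.

Consider a gate $q=\varphi(p_1,\dots,p_j)$. For each input tuple $\tau$, put $A_\tau=\{p_i:\tau_i=1\}\cup\{\neg p_i:\tau_i=0\}$. Add the common rule $A_\tau\Rightarrow q$ if $\varphi(\tau)\ne0$, and the common rule $A_\tau\Rightarrow\neg q$ if $\varphi(\tau)\neq1$. Make a rule superior to an opposing rule when its antecedent strictly includes the other's.

If the children have statuses $\tau$, the rules with antecedent contained in $A_\tau$ are applicable and the rest are discarded. A rule with antecedent $A_\tau$ is inferior to no applicable rule, and it beats every opposing applicable rule with a different antecedent. Hence $q$ has status $\varphi(\tau)$. ∎

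A player's *counter of size $N$* is the exclusive or of $N$ switches of that player, built from binary gates.

### 5.1 Winning Strategy Problem

> **Instance:** A split theory, a critical atom and a burden.
>
> **Question:** Does $\mathsf{Pr}$ have a winning strategy?

As in Maher's work, a strategy may depend on the whole split theory. We say that a player *wins* a game if that player has a winning strategy. The problem is in PSPACE, because every move discloses a rule.

**Observation.** On trees of fixed width, the existence of a legal move is decidable in polynomial time: compute, from the leaves up, the set of statuses that the mover can give each atom. Without a width bound, winning is NP-hard even on bivalent trees of depth one. Given a CNF formula, give $\mathsf{Pr}$ a switch per variable and $\mathsf{Op}$ nothing. Presume $l$, and add for each clause a superior rule concluding $\neg l$ when that clause is false.

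## 6 The Value of an Issue

We pass from sets of rules to arbitrary finite orders, since these will give us small representatives of issues.

**Definition 4 (Disputes).** A *dispute* is a triple $\mathcal A=(P,Q,f)$, where $P$ and $Q$ are finite posets with least elements and $f:P\times Q\to\{0,1\}$ is the *verdict*.

A *$\mathsf{Pr}$-advance* goes from $(p,q)$ to some $(p',q)$ with $p'\ge p$. An *$\mathsf{Op}$-advance* goes to some $(p,q')$ with $q'\ge q$. A *flip* is an advance that changes the verdict. Play starts at the least position. $\mathsf{Pr}$ must flip at verdict $0$ and $\mathsf{Op}$ at verdict $1$, and a player who cannot do so loses. Put
$$\Gamma(s)=\{\Gamma(s'): s' \text{ a $\mathsf{Pr}$-flip from } s\ \mid\ \Gamma(s'): s'\text{ an $\mathsf{Op}$-flip from } s\},$$
$$W(s)=\Gamma(s)+f(s)*.$$
The *value* $W(\mathcal A)$ is $W$ at the least position.

An issue is a dispute on the subsets of $R_{\mathsf{Pr}}$ and $R_{\mathsf{Op}}$, with the status of $q$ as verdict. A gapless dialogue game is also a dispute, with verdict $1$ when $\mathsf{Pr}$'s goal holds.

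Write $(p,q)\succeq(p',q')$ if $p\le p'$ and $q\ge q'$. The next lemma says that having disclosed more is never an advantage.

**Lemma 5.** *If $s\succeq s'$ then $W(s)\ge W(s')$.*

*Proof.* We first establish the following.

(†) If $t\succeq t'$ have different verdicts, Left can move from $\Gamma(t)-\Gamma(t')$ to some $\Gamma(u)-\Gamma(u')$, where $u\succeq u'$ have equal verdicts.

Let $t=(p,q)$, $t'=(p',q')$ and $v=(p',q)$. Then $t\succeq v\succeq t'$. The position $v$ is a $\mathsf{Pr}$-advance from $t$ and an $\mathsf{Op}$-advance from $t'$, and exactly one of these advances is a flip. Left can make that flip, because her moves in $-\Gamma(t')$ are the $\mathsf{Op}$-flips. This proves (†).

Let $\delta=f(s)\oplus f(s')$. We show that Left wins $\Gamma(s)-\Gamma(s')+\delta*$ when Right starts. The induction is on the total number of elements above the four coordinates of $s$ and $s'$.

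If Right moves in $*$, then $\delta=1$ and Left uses (†). Otherwise Right makes an $\mathsf{Op}$-flip from $s$ or a $\mathsf{Pr}$-flip from $s'$, which preserves $\succeq$. If $\delta=1$, the verdicts now agree and Left moves in $*$. If $\delta=0$, they now differ and Left uses (†).

In each case Left reaches $\Gamma(u)-\Gamma(u')$ for a strictly later pair $u\succeq u'$ with equal verdicts. This game equals $W(u)-W(u')$, which is $\ge0$ by induction. ∎

**Theorem 6.** *At every position $s$ of a dispute, $W(s)=x+b*$ for a number $x$ and a bit $b$. If every sequence of flips from $s$ has length at most $h$, then $x$ has length at most $h$. $\mathsf{Pr}$ wins from $s$ iff $W(s)\ge *$.*

*Proof.* It suffices to prove the first two claims for $\Gamma(s)$, which we do by induction on $h$. If there are no flips, $\Gamma(s)=0$. Otherwise, let $a$ be the largest number part of a Left option and $c$ the smallest number part of a Right option. Use $-\infty$ or $+\infty$ for an empty side.

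Any $\mathsf{Pr}$-flip $s^L$ and $\mathsf{Op}$-flip $s^R$ have the same verdict and satisfy $s^R\succeq s^L$. So $\Gamma(s^L)\le\Gamma(s^R)$ by Lemma 5, and $a\le c$.

If $a<c$, a number of length at most $h$ lies strictly between them, and (C4) applies. If $a=c$, all options with number part $a$ are equal, since $a$ and $a+*$ are incomparable. They dominate the other options. Thus $\Gamma(s)$ is $\{a\mid a\}=a+*$ or $\{a+*\mid a+*\}=a$.

If $f(s)=1$, then $\mathsf{Op}$ starts, and $\mathsf{Pr}$ wins iff $\Gamma(s)\ge0$, that is, iff $W(s)\ge*$. If $f(s)=0$, then $\mathsf{Pr}$ starts and wins iff $W(s)=\Gamma(s)\not\le0$. By (C2), this again says $W(s)\ge*$. ∎

Call a set $X$ of positions *safe* if it is closed under $\mathsf{Op}$-advances, and each member has a $\mathsf{Pr}$-advance to a member with verdict $1$.

**Lemma 7.** *$\mathsf{Pr}$ wins from $s$ iff $s$ belongs to a safe set.*

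*Proof.* Within a safe set she always has a reply, and play is finite. Conversely, her winning positions are closed under $\mathsf{Op}$-advances by Lemma 5 and Theorem 6. Each of them has verdict $1$ or has a $\mathsf{Pr}$-flip to a winning position, so they form a safe set. ∎

Let $\overline{\mathcal A}$ be $\mathcal A$ with the owners of the coordinates exchanged. Let $\neg\mathcal A$ be $\mathcal A$ with the verdict negated. Let $\mathcal A\oplus\mathcal B$ be the dispute on the product orders whose verdict is the exclusive or of the two verdicts.

**Lemma 8.** *$W(\overline{\mathcal A})=-W(\mathcal A)$, $\ W(\neg\mathcal A)=W(\mathcal A)+*$, and $W(\mathcal A\oplus\mathcal B)=W(\mathcal A)+W(\mathcal B)$.*

*Proof.* The first two identities are immediate. For the third, we show $\Gamma(s,t)=\Gamma(s)+\Gamma(t)$ by induction. A flip in $\mathcal A\oplus\mathcal B$ is a flip in one component together with a verdict-preserving advance in the other. By the induction hypothesis and Lemma 5, it is dominated by the same flip with the other component left alone. The remaining options are those of $\Gamma(s)+\Gamma(t)$. ∎

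A *context* $\mathcal C$ consists of finite posets $P_0,Q_0$ with least elements and a function $c:(P_0\times Q_0)\times\{0,1\}\to\{0,1\}$. The dispute $\mathcal C[\mathcal A]$ has the product orders and the verdict $c(s_0,f(s))$. Every gapless setting determines a context.

**Theorem 9.** *For disputes $\mathcal A$ and $\mathcal B$ the following are equivalent.*

1. *$W(\mathcal A)\ge W(\mathcal B)$.*
2. *For every context $\mathcal C$, if $\mathsf{Pr}$ wins $\mathcal C[\mathcal B]$ then she wins $\mathcal C[\mathcal A]$.*
3. *For every context $\mathcal C$, $W(\mathcal C[\mathcal A])\ge W(\mathcal C[\mathcal B])$.*

*Proof.* Let $\mathcal E$ be the context $\neg(\,\cdot\oplus\overline{\mathcal B})$, whose verdict is $1$ when its two components agree. By Lemma 8,
$$W(\mathcal E[\mathcal A])=W(\mathcal A)-W(\mathcal B)+*.$$
So $\mathsf{Pr}$ wins $\mathcal E[\mathcal A]$ iff (1) holds, and she always wins $\mathcal E[\mathcal B]$. Hence (2) implies (1). Since contexts compose, (2) for $\mathcal A,\mathcal B$ gives (2) for $\mathcal C[\mathcal A],\mathcal C[\mathcal B]$, so (2) also implies (3). Theorem 6 shows that (3) implies (2).

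It remains to derive (2) from (1). Suppose that $\mathsf{Pr}$ wins $\mathcal C[\mathcal B]$. Take safe sets $X$ for $\mathcal E[\mathcal A]$ and $Y$ for $\mathcal C[\mathcal B]$ that contain the initial positions. Define a set of positions of $\mathcal C[\mathcal A]$ by
$$Z=\{(s_0,s):\ (s,t)\in X\text{ and }(s_0,t)\in Y\text{ for some position $t$ of }\mathcal B\}.$$
It contains the initial position. It is closed under $\mathsf{Op}$-advances, as we can keep the same $t$. Given $(s_0,s)\in Z$ with witness $t$, repeat the following steps for as long as one applies.

- If $(s,t)$ has verdict $0$, make a $\mathsf{Pr}$-flip within $X$. Its effect on $t$ is an $\mathsf{Op}$-advance of $\mathcal B$, so $(s_0,t)$ stays in $Y$.
- If $(s_0,t)$ has verdict $0$, make a $\mathsf{Pr}$-flip within $Y$. Its effect on $t$ is an $\mathsf{Op}$-advance of $\overline{\mathcal B}$, so $(s,t)$ stays in $X$.

Every step increases a coordinate, so the process stops. At that point $s$ and $t$ have equal verdicts, and $(s_0,t)$ has verdict $1$. Hence $(s_0,s)$ has verdict $1$. This position lies in $Z$ and was reached by $\mathsf{Pr}$-advances alone. Thus $Z$ is safe. ∎

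We can now answer our question.

**Theorem 10.** *Two issues about $q$ yield the same winner in every gapless setting iff they have the same value. The values of issues are exactly the games $x+b*$ with $x$ a dyadic rational and $b\in\{0,1\}$. If the issue has $n$ private rules, $x$ has length at most $n$.*

*Proof.* Equal values yield equal winners by Theorem 9. Conversely, suppose that $W(I)\not\ge W(J)$. Take a renamed copy of $J$, about $q'$, with the private rules exchanged between the players. Add the common rules
$$q,q'\Rightarrow l,\qquad \neg q,\neg q'\Rightarrow l,\qquad q,\neg q'\Rightarrow\neg l,\qquad \neg q,q'\Rightarrow\neg l .$$
This setting is gapless under either burden and realises the context $\mathcal E$ above. $\mathsf{Pr}$ wins it with $J$ and loses it with $I$.

Theorem 6 gives the form of the values and the length bound. To see that every value occurs, consider the majority of $a$, $\neg a'$ and $y$, where $a,a'$ are switches of $\mathsf{Pr}$ and $y$ is a counter of $\mathsf{Op}$ of size $k$. Suppose that $j$ switches of the counter are still off.

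- If both $a,a'$ are on, the verdict is $y$, and $\Gamma=-j$.
- If exactly one is on and the verdict differs from $y$, the only flip is to turn on the other. So $\Gamma=\{-j\mid\ \}$, which is $1$ for $j=0$ and $0$ for $j\ge1$.
- If neither is on, the verdict is $y$, and $\mathsf{Pr}$'s only flip leads to the previous case. Writing $\gamma_j$ for $\Gamma$, we get $\gamma_0=\{1\mid\ \}=2$ and $\gamma_j=\{0\mid\gamma_{j-1},\gamma_{j-3},\dots\}$ for $j\ge1$.

By induction $\gamma_k=2^{1-k}$. The initial verdict is $0$, so this is the value. The operations of Lemma 8 now produce every $x+b*$, and Lemma 3 turns the resulting formulas into issues. ∎

In the issue $I_2$ of Section 2, the sub-issue $y$ has value $-2$. By Theorem 9 it can be replaced by a counter of size $2$, which gives $W(I_2)=1/2$.

Every value also has a small representative.

**Lemma 11.** *If $x$ has length $m$ and $b$ is a bit, one can construct in polynomial time a dispute of value $x+b*$ with at most $(2m+1)^2$ positions.*

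*Proof.* Let $\sigma_1\dots\sigma_m$ be the sign sequence of $x$. Let $P$ consist of a least element and the pairs $(i,c)$ with $\sigma_i=+$ and $c\in\{0,1\}$. Put $(i,c)<(i',c')$ iff $i'<i$. Define $Q$ in the same way from the minus signs. The initial verdict is $b$. At any other position, the verdict is the bit of the pair of least index present.

Say that a position has *level* $j$ if that index is $j+1$, and give the initial position level $m$. From level $j$, the $\mathsf{Pr}$-flips reach exactly the levels $i-1$ with $i\le j$ and $\sigma_i=+$. The same holds for $\mathsf{Op}$ with $\sigma_i=-$. By (C3), $\Gamma=x_j$ at level $j$. ∎

**Theorem 12.** *Let $D$ be a tree of width $k$ whose non-critical atoms are bivalent. Suppose that the burden is refutation or that the critical atom is bivalent too. Then the winner, and a winning move whenever one exists, can be computed in time $|D|^{O(k)}$.*

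*Proof.* The game is gapless. Let $n$ be the number of private rules. Each non-critical atom $q$ determines an issue, formed by the rules for and against $q$ and its descendants. At the root we use the dispute of the whole game. We compute the values of these disputes from the leaves up.

The verdict at $q$ depends only on the verdicts of its children and on at most $k$ private rules. Replace the children, one at a time, by their representatives from Lemma 11. Each replacement takes place in a context, so it preserves the value by Theorem 9.

The resulting dispute has at most $2^k(2n+1)^{2k}$ positions. Compute $\Gamma$ on all of them by backward induction, following the two cases in the proof of Theorem 6. In the case $a<c$, the numbers allowed by (C4) form an interval with endpoints $a$ and $c$. To find its shortest member, start from the empty sign sequence. Append $+$ while the current number is below the interval and $-$ while it is above. All numbers that arise have polynomial length. The value at the root gives the winner.

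Any later position can be evaluated in the same way, by making the disclosed rules common. From a winning position, the mover adds private rules one at a time, keeping the position winning, until no single rule can be added. By Lemma 5, no larger set can be added either. The resulting position must satisfy the mover's goal, since otherwise it would have a winning flip. So the rules added form a winning move. ∎

## 7 Reductions

We reduce from the truth of a quantified formula
$$\Phi=Q_1x_1\dots Q_nx_n\,(C_1\wedge\dots\wedge C_m),$$
where each clause has one to three literals, on distinct variables. This problem is PSPACE-complete (Stockmeyer and Meyer 1973). By Lemma 3, it suffices to construct formulas over switches.

### 7.1 Undecided Atoms Below the Claim

A two-valued output can only alternate. With a third value, an output can spell an assignment over time as $b_1,\#,b_2,\#,\dots,b_n$. We force $\mathsf{Pr}$ to spell the same assignment in a separate subtree for each clause.

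**Theorem 13.** *Under either burden, the Winning Strategy Problem is PSPACE-complete on trees of width $13$, even if the critical atom is bivalent.*

*Proof.* A *cell* consists of three switches $e^0,e^1,e^\#$. Its state is *blank* if none is on, the bit $c$ if only $e^c$ is on, and $\#$ otherwise. A bit can change only to $\#$, and $\#$ is permanent. A *track* over a sequence of cells outputs the state of the last non-blank cell, or $\#$ if there is none. It is a chain of gates of fan-in four.

*Registers.* For each clause $C_j$ we build a *register* $y_j$ from $n$ fresh cells owned by $\mathsf{Pr}$. Cell $i$ is *marked* if $x_i$ occurs in $C_j$. The marked cells divide the others into at most four intervals, possibly empty, and each interval forms a track. A final gate reads these tracks and the at most nine switches of the marked cells.

The register is *dead* if, in every marked cell, the switch of the bit that falsifies the corresponding literal is on. A dead register outputs $\#$. Otherwise, if all marked cells are blank, it outputs the first track. In the remaining case it looks at the last non-blank marked cell. It outputs that cell's state if this is a bit, and the following track if it is $\#$.

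Registers have two properties.

(a) Suppose that the register is not dead, that cell $i$ is non-blank, that earlier cells have state $\#$, and that later cells are blank. Then the output is the state of cell $i$.

(b) If the outputs along an increasing sequence of positions are $b_1,\#,b_2,\#,\dots,b_n$, where the $b_i$ are bits, then $(b_1,\dots,b_n)$ satisfies $C_j$.

Property (a) is immediate. For (b), death is permanent, so the register is dead at none of these positions. Define its *head* as the last non-blank cell among the marked cells and the cells of the track currently being output, if any. Put the head at $0$ if there is no such cell. The output is the state of the head, or $\#$ at head $0$. The head never moves backwards.

Two successive bit outputs have different heads. Otherwise that cell would also be the head at the intervening output $\#$, and its state would stay $\#$. So the $n$ bit outputs have heads $1,\dots,n$, and at the end the switch $e^{b_i}$ of cell $i$ is on for every $i$. Since the register is not dead, the assignment satisfies $C_j$.

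*The formula.* The *reference* $r$ is a track over $n$ further cells. If $x_i$ is universal, cell $i$ is an ordinary cell owned by $\mathsf{Op}$. If $x_i$ is existential, we use a modified cell. It has switches $\mathit{open}_i,\mathit{close}_i$ of $\mathsf{Op}$ and a switch $a_i$ of $\mathsf{Pr}$. Its state is blank if $\mathsf{Op}$'s two switches are off, $\#$ if $\mathit{close}_i$ is on, and the bit $a_i$ otherwise.

Let $N$ be one more than the number of $\mathsf{Pr}$'s switches. A binary tree of two-way selectors outputs one of $y_1,\dots,y_m$; call its output $z$. Each selector is steered by its own counter of $\mathsf{Op}$, of size $N$. The root outputs $1$ if $z=r$ and $0$ otherwise. It is bivalent, so the two burdens coincide.

*If $\Phi$ is true, $\mathsf{Pr}$ wins.* At her turn, let $i$ be the last non-blank reference cell. Such a cell exists, because $z=r=\#$ until $\mathsf{Op}$ creates one. She extends the values fixed at her earlier turns to $b_1,\dots,b_i$, in order. Existential values follow a winning strategy for $\Phi$. A universal value is the state of its reference cell if that is a bit, and $0$ otherwise.

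She turns on $a_t$ for each existential $t\le i$ with $b_t=1$. Now $r\in\{b_i,\#\}$. In every register she turns on $e^{b_t}$ in each cell $t\le i$, and $e^\#$ in each cell $t<i$. She also turns on $e^\#$ in cell $i$ if $r=\#$. If $r\ne\#$, she has not turned that switch on earlier, because $\#$ is permanent in reference cell $i$.

No register is dead, since $b_1,\dots,b_i$ extends to a satisfying assignment. By (a), all registers equal $r$. So she always has a reply.

*If $\Phi$ is false, $\mathsf{Pr}$ loses.* Suppose that a safe set $X$ contains the initial position. We construct an increasing sequence of positions in $X$.

Call a position *settled* if all registers equal $r$. At an unsettled position, $\mathsf{Op}$ can steer $z$ to a register that differs from $r$, using at most one switch per counter. The result lies in $X$ and has verdict $0$. So it has a $\mathsf{Pr}$-flip within $X$, which uses a new switch of hers. This can happen fewer than $N$ times in the whole sequence. Hence the counters never run out, and repeating the step always leads to a settled position.

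Now treat $i=1,\dots,n$ in turn. If $x_i$ is universal, set reference cell $i$ to the bit that a winning universal strategy for $\Phi$ chooses after $b_1,\dots,b_{i-1}$. If $x_i$ is existential, turn on $\mathit{open}_i$. Settle the position, and let $b_i$ be the bit $r$. Then put the cell in state $\#$ and settle again. The changes to the reference made between settlings are $\mathsf{Op}$-advances, so we stay in $X$.

Every register has now output $b_1,\#,\dots,b_n$. By (b), this assignment satisfies every clause. That contradicts the choice of the universal strategy. ∎

### 7.2 An Undecided Claim

Under the symmetric burden, no move may leave the claim undecided. This lets us dictate where a move must be answered, and thereby test two sums for equality.

**Theorem 14.** *Under the symmetric burden, the Winning Strategy Problem is PSPACE-complete on trees of width $6$ whose non-critical atoms are all bivalent.*

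*Proof.* We may assume that each literal occurs in at most two clauses. To arrange this, replace the occurrences of each variable $x$ by fresh innermost existential variables $x^1,\dots,x^t$, and add the implications $x\to x^1\to\dots\to x^t\to x$.

*Tiles.* Put $M=2m^2+1$ and $w_j=M^2+jM+j^2$. Create $|C_j|-1$ *clause tiles* of weight $w_j$ for each clause $C_j$. Let $\omega_{i,c}$ be the sum of $w_j$ over the at most two clauses containing the literal falsified by $x_i=c$.

No other multiset of clause weights has this sum. Indeed, $\omega_{i,c}<3M^2$, so such a multiset has at most two members. The base-$M$ digits of the sum then give its size, $\sum j$ and $\sum j^2$, and these determine it.

Let $K=1+3\sum_jw_j$, and define
$$B_{i,c}=\begin{cases}K(2n+1+2i-c)&\text{if $x_i$ is universal,}\\ K(2n+1+2i)&\text{if $x_i$ is existential.}\end{cases}$$
For each $(i,c)$, create a *choice tile* of weight $B_{i,c}-\omega_{i,c}$. Finally, create a *spare tile* of weight $N=2nK(4n+1)+1$. All weights are polynomially bounded.

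A *bundle for $(i,c)$* consists of the choice tile $(i,c)$ and one tile of each clause counted in $\omega_{i,c}$. We claim:

(‡) A set of tiles weighs $B_{i,c}$ iff it is a bundle for some $(i,c')$, where $c'=c$ if $x_i$ is universal.

Such bundles clearly have this weight. Conversely, the spare tile is too heavy, and so are any two choice tiles, since each weighs more than $K(2n+1)$. All clause tiles together weigh less than $K$. So the set contains exactly one choice tile $(i',c')$, and its weight differs from $B_{i',c'}$ by less than $K$. Hence $B_{i',c'}=B_{i,c}$, and its clause tiles weigh $\omega_{i',c'}$. This proves (‡).

*The formula.* A *pool of size $w$* is the exclusive or of two counters of size $w$, one for each player. Each tile has a pool whose size is its weight, and a switch by which $\mathsf{Pr}$ *unlocks* it. Let $g$ be the exclusive or of the unlocked pools.

For each stage $i=1,\dots,n$, take switches $u_{i,0},u_{i,1}$ of $\mathsf{Op}$, pools $\pi_{i,c}$ of size $B_{i,c}$, and a counter $\rho_i$ of $\mathsf{Pr}$ of size $N$. Put $h_{n+1}=0$ and
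$$h_i=\begin{cases}0&\text{if neither of $u_{i,0},u_{i,1}$ is on,}\\ \pi_{i,c}\oplus h_{i+1}&\text{if only $u_{i,c}$ is on,}\\ \rho_i&\text{if both are on.}\end{cases}$$
Let $h=h_1$. Let $d$ and $e$ be counters of size $N$, owned by $\mathsf{Op}$ and $\mathsf{Pr}$ respectively. The root outputs
$$1\ \text{ if } g=h=d=e,\qquad 0\ \text{ if } g\ne h\text{ and }d\ne e,\qquad \#\ \text{ otherwise.}$$
All other nodes are Boolean, and the fan-in is at most six.

Initially the root is $1$. In each round $\mathsf{Op}$ must change $d$ and exactly one of $g,h$. Since $\mathsf{Pr}$ cannot change $d$, she must change $e$ and the other of $g,h$. We speak of a *$g$-round* or an *$h$-round* according to $\mathsf{Op}$'s choice. There are at most $N$ rounds.

Say that $\mathsf{Op}$ has *overbid* if some stage has both its switches on and every earlier stage has at least one on. This condition is permanent. Until it occurs, call $\pi_{i,c}$ *open* if $u_{i,c}$ is on and every earlier stage has a switch on. Then $h$ is the exclusive or of the open pools. Let $U$ and $V$ be the total sizes of the unlocked and the open pools respectively.

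*If $\Phi$ is true, $\mathsf{Pr}$ wins.* She uses one switch of $e$ per round, and never touches a pool that is not unlocked or open. Suppose first that $\mathsf{Op}$ has not overbid.

In an $h$-round she goes, in order, through the stages with an open pool that she has not yet treated. For universal $x_i$ she takes $b_i$ to be $\mathsf{Op}$'s choice. For existential $x_i$ she follows a winning strategy for $\Phi$. She then unlocks a fresh bundle for $(i,b_i)$. Tiles are available, because her assignment never falsifies all literals of a clause. Now $U=V$. If the unlocking has not already changed $g$, she uses one switch of an unlocked pool. In a $g$-round she uses one switch of an open pool.

These switches exist. Each $h$-round increases the number of $\mathsf{Op}$'s switches that are on in open pools. So the number of $h$-rounds up to and including the current one is at most $V$, which equals $U$ when she replies. Likewise, each $g$-round uses a new switch of his in an unlocked pool, so there have been at most $U\le V$ of them.

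After an overbid, she answers $g$-rounds with $\rho_i$, where $i$ is the first stage with both switches on. She answers $h$-rounds by unlocking the spare tile and using its pool. Each of these supplies has size $N$, so she always has a reply.

*If $\Phi$ is false, $\mathsf{Op}$ wins.* He plays in phases $i=1,\dots,n$, each starting with $U=V$. In phase $i$ he chooses $c$ by a winning universal strategy applied to $b_1,\dots,b_{i-1}$ if $x_i$ is universal, and takes $c=0$ otherwise. He plays $B_{i,c}$ consecutive $h$-rounds, turning on $u_{i,c}$ in the first. Each needs at most one switch of $\pi_{i,c}$.

If $\mathsf{Pr}$ survives the phase, she has changed $g$ a total of $V$ times. $\mathsf{Op}$ has touched no tile's pool, so each change increased the number of her switches that are on in unlocked pools. Thus $U\ge V$.

If $U>V$, then $\mathsf{Op}$ plays $V+1$ consecutive $g$-rounds, with one pool switch each. Each reply needs a new one of her $V$ switches in open pools, so she loses. He has changed $d$ at most $2V+1\le N$ times.

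If $U=V$, the tiles unlocked in this phase weigh $B_{i,c}$. By (‡), they form a bundle for some $(i,b_i)$, with $b_i=c$ if $x_i$ is universal. This defines $b_i$, and the next phase begins.

If all $n$ phases ended with $U=V$, the assignment $b_1,\dots,b_n$ would falsify some clause $C_j$. The disjoint bundles would then contain $|C_j|$ tiles of that clause, one more than exist. So $\mathsf{Pr}$ loses. ∎

Theorems 12, 13 and 14 together give the classification.

**Theorem 15.** *For every fixed $k\ge13$, the Winning Strategy Problem on trees of width $k$ has the following complexity.*

| | Non-critical atoms bivalent | Atoms unrestricted |
|---|---|---|
| Refutation burden | in P | PSPACE-complete |
| Symmetric burden | PSPACE-complete | PSPACE-complete |

### 7.3 Discussion

The restriction to gapless settings in Theorem 10 is necessary. Let $I$ be an issue in which $q$ is always false. Let $J$ be the issue $q=b\wedge\neg a$, where $a$ is a switch of $\mathsf{Pr}$ and $b$ a switch of $\mathsf{Op}$. Then $W(J)=\{\ \mid1\}=0=W(I)$. Give $\mathsf{Op}$ a further switch $c$. Let $l$ have status $1$ if $c$ is off, status $0$ if $c$ is on and $q$ holds, and status $\#$ otherwise. Under the symmetric burden, $\mathsf{Op}$ has no move with $I$, but he wins with $J$ by playing $b$ and $c$.

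Theorems 6 and 9 concern arbitrary verdict functions. They therefore apply to gapless games in any argumentation formalism, provided that disclosure is irrevocable and that the part in question affects the rest through one bit.

Our results concern which party can force a win. They do not say how to play without knowing the other party's rules. We have not optimised the widths $13$ and $6$, and we do not know whether the exponent in Theorem 12 must grow with $k$.

## 8 Summary

We asked what must be remembered about an issue in order to determine the winner of the games that contain it. For two-valued issues in gapless games, the answer is a dyadic rational and a bit, and nothing coarser will do. These values compose, and so gapless games on bounded-width trees of such issues can be solved in polynomial time. Undecided atoms below the claim make winning PSPACE-complete on bounded-width trees, although legal moves are easy to find there. If the opponent must prove the opposite claim, it is enough that the claim itself can be undecided.
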